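# When Do Different Noises Give Different Images? One-to-One Diffusion Samplers Are Euclidean

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion ODE matches noises and images bijectively, and exact inversion samplers such as BELM are meant to retain this matching after discretization. What they invert, however, is a pair of states. In this paper we ask whether the map from one noise to one image is injective, and we answer the question for every explicit linear sampler. With the exact denoiser, a sampler is one-to-one for all data distributions if and only if it is a composition of blocks whose weights are scaled squared Euclidean distances. In particular, O-BELM is one-to-one exactly when its log-SNR steps never increase. It therefore fails on the EDM schedule, however many steps are used. DPM-Solver++(2M) is one-to-one on geometric schedules of every length exactly when the noise ratio is at most 3/2. We then determine the cost in accuracy. A sampler whose inverse has the Lipschitz constant of the true flow has order at most two, and a smoothed leapfrog scheme asymptotically attains the sharp error constant. Once that Lipschitz constant is relaxed by a factor $1+O(N^{-2+\epsilon})$, where $N$ is the number of network calls, one-to-one BELM samplers of every order exist.

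## 1 Introduction

Editing and interpolation with diffusion models treat the initial noise as a code for the image. DDIM inversion [2] recovers this code only approximately. EDICT [3] and BDIA [4] avoid the reconstruction error by using recursions that can be run backwards. Wang et al. [1] unified them as *Bidirectional Explicit Linear Multi-step* (BELM) samplers and derived O-BELM by minimizing the local error. Later work has concentrated on the order and stability of such solvers [5, 6, 7].

Running a two-step recursion backwards requires its last two states [1, App. C.1]. An image supplies only one. Exact inversion thus leaves open whether two noises can produce the same image, although the case for interpolating with O-BELM appeals to a one-to-one coding [1, App. C.3].

For a fixed Lipschitz denoiser, small enough steps of a one-step method are injective. But the Lipschitz constant at noise level $\sigma$ can be of order $\operatorname{diam}(\text{data})^2/\sigma^2$, so we ask for injectivity *for all data distributions*. DDIM has this property, because each of its steps is the gradient of a strongly convex function. The closest earlier work that we know, by Verbii [8], studies a single inverse DDIM step as a convex program. That reasoning does not extend directly to samplers which reuse earlier calls.

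We classify all samplers with this property (Theorem 1). The counterexamples behind the classification use exact denoisers of finite data sets, so they cannot be blamed on training error. We then find the exact condition for two-step BELM (Theorem 2), a sharp second-order barrier (Theorem 3), and one-to-one BELM samplers of every order (Theorem 4). Table 1 collects the consequences. The main proofs are in Appendix B.

**Table 1.** Exact inversion and injectivity are different properties.

| Sampler | Exact inversion from stored states | One-to-one for all data |
|---|---|---|
| DDIM | no | always |
| BDIA, $\gamma=1$ | yes | never, for $N\ge2$ |
| O-BELM | yes | iff log-SNR steps never increase |
| Data-prediction leapfrog (7) | yes | always |
| DPM-Solver++(2M), noise ratio $\rho$ | no | for all $N$ iff $\rho\le3/2$ |
| Classical RK4 applied to (1) | no | never |
| Theorem 4, any order | yes | always |

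## 2 Preliminaries

### 2.1 Diffusion ODE and the Exact Denoiser

We write $x,\sigma$ for the scaled variables $\bar{\mathbf x},\bar\sigma$ of [1], and number the steps in the order of sampling. Data distributions $\mu$ are compactly supported, and all noise levels are positive.

The diffusion ODE is $dx/d\sigma=\varepsilon(x,\sigma)=(x-D(x,\sigma))/\sigma$, where $D(x,\sigma)=\mathbb E[X\mid X+\sigma Z=x]$ for $X\sim\mu$ and an independent standard Gaussian $Z$. With $u=x/\sigma$ and $t=1/\sigma$ it becomes

$$
\frac{du}{dt}=f_\mu(u,t):=\frac{\int X\,e^{t\langle u,X\rangle-t^2|X|^2/2}\,d\mu(X)}{\int e^{t\langle u,X\rangle-t^2|X|^2/2}\,d\mu(X)} .\tag{1}
$$

The field $f_\mu$ is smooth and bounded. Its Jacobian $\partial_uf_\mu$ is $t$ times the posterior covariance, hence symmetric positive semidefinite (PSD). This fact is classical; see for example [9].

Call a pair of vectors $(y,k)$ **admissible** if $k=0$ or $\langle k,y\rangle>0$. Equivalently, $k=Sy$ for a PSD matrix $S$. When $\langle k,y\rangle>0$, one can take the positive definite matrix

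$$
S=kk^\top/\langle k,y\rangle+I-yy^\top/|y|^2 .
$$

Integrating the Jacobian along a segment shows that $\big(u-u',\,f_\mu(u,t)-f_\mu(u',t)\big)$ is always admissible.

### 2.2 Linear Samplers

A **linear sampler** with $N$ calls has levels $t_0,\dots,t_{N-1}>0$ and real weights $w_{nj}$, with $w_{nj}=0$ for $j\ge n$. From a noise $z$ it computes

$$
u_n=z+\sum_{j<n}w_{nj}\,f_\mu(u_j,t_j),\quad 0\le n\le N,\qquad F_\mu(z)=u_N .\tag{2}
$$

Levels may repeat, and memory is unrestricted. This covers DDIM, BDIA, O-BELM, DPM-Solver++ [10], and explicit Runge–Kutta and multistep methods in either $(x,\sigma)$ or $(u,t)$.

The sampler is **consistent**, with target level $t_N$, if $\sum_jw_{nj}=t_n-t_0$ for all $n\le N$. This says that it is exact for point masses.

It is **reduced** if no column of $w$ vanishes and no two calls have both the same level and the same row. Deleting unused calls and merging duplicates reduces any sampler, without changing its output or its consistency.

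**Definition 1.** A sampler is **one-to-one** if $F_\mu$ is injective for every $\mu$ in every dimension.

### 2.3 Two-step Exact Inversion Samplers

Let $t_0<\dots<t_N$. Put $\Delta_n=t_{n+1}-t_n$ and $\ell_n=\log(\sigma_n/\sigma_{n+1})$, which is half the log-SNR step. A consistent two-step BELM, started by DDIM as in [1, Algorithm 1], reads

$$
\begin{aligned}
u_1&=z+\Delta_0f_\mu(z,t_0),\\
u_{n+1}&=A_nu_{n-1}+(1-A_n)u_n+(\Delta_n+A_n\Delta_{n-1})f_\mu(u_n,t_n).
\end{aligned}\tag{3}
$$

Write $s_n=\alpha_n\sigma_n$ for the unscaled noise level, which decreases during sampling. Appendix A.1 gives

$$
A_n^{\text{O-BELM}}=\frac{\sinh^2(\ell_n/2)}{\sinh^2(\ell_{n-1}/2)},\qquad A_n^{\text{BDIA}}=\gamma\,\frac{s_{n-1}}{s_{n+1}} .\tag{4}
$$

## 3 The Generic One-to-One Samplers

**Collisions.** The difference of two runs of (2) satisfies

$$
y_n=\xi+\sum_{j<n}w_{nj}k_j,\qquad (y_j,k_j)\text{ admissible for all }j<N.\tag{5}
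$$

So does the derivative of one run in a direction $\xi$. A **collision** is a solution of (5), in any dimension, with $\xi\ne0$ and $y_N=0$.

**Definition 2.** A sampler is **Euclidean** if there are points $p_0,\dots,p_N$ in a Euclidean space and numbers $\lambda_j>0$ such that

$$
w_{nj}=\lambda_j\,|p_n-p_j|^2,\qquad 0\le j<n\le N.\tag{6}
$$

Samplers are *composed* by using the output of one as the input of the next.

**Theorem 1 (Classification).** For a reduced linear sampler with $N$ calls, the following are equivalent.

- (a) $F_\mu$ is a diffeomorphism of $\mathbb R^d$ for every $d$ and every $\mu$.
- (b) $F_\mu$ is injective for every finitely supported $\mu$ on $\mathbb R^{N+1}$.
- (c) The sampler is a composition of Euclidean samplers.
- (d) The sampler has no collision.

The implications (c) ⇒ (d) ⇒ (a) do not require reducedness.

For DDIM, the points $p_n$ can be taken to form a regular simplex. For the leapfrog scheme they alternate between two positions.

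**Corollary 1.** A reduced one-to-one sampler has nonnegative weights, and each map $z\mapsto u_n$ is a diffeomorphism. If a sampler is not one-to-one, then for every $\delta>0$ there is a finitely supported $\mu$ for which a standard Gaussian noise shares its image with another noise with probability at least $1-\delta$.

**Euclidean samplers are bidirectional explicit.** Consider the vector-valued quadratic polynomial

$$
U_n(p)=z+\sum_{j<n}\lambda_j|p-p_j|^2f_\mu(u_j,t_j).
$$

Then $u_n=U_n(p_n)=U_{n+1}(p_n)$. The query point can be read off either before or after the step, so $U_n\mapsto U_{n+1}$ is explicit in both directions. The bidirectional explicit constraint of [1] thus reappears as the vanishing diagonal of a distance matrix. Injectivity also constrains the off-diagonal entries.

## 4 One-to-One BELM Samplers

### 4.1 Analysis of Two-step Samplers

**Theorem 2.** Suppose all $A_n>0$. The sampler (3) is one-to-one if and only if $A_n\le1$ for $1\le n<N$. In that case each step $u_n\mapsto u_{n+1}$ is well defined and is the gradient of a strictly convex function. In particular:

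- O-BELM is one-to-one if and only if $\ell_0\ge\ell_1\ge\dots\ge\ell_{N-1}$.
- BDIA with $\gamma>0$ is one-to-one if and only if $\gamma\le\min_n s_{n+1}/s_{n-1}$.

On a geometric schedule, every step of O-BELM is therefore an optimal transport map [11], whatever the data and the step size. On the EDM schedule [12], $\sigma_n^{1/7}$ is affine in $n$, so $\ell_n$ strictly increases. There O-BELM is not one-to-one for any $N\ge2$.

Choosing $A_n=1$ repairs this at no extra cost:

$$
x_{n+1}=\frac{\sigma_{n+1}}{\sigma_{n-1}}\,x_{n-1}+\Big(1-\frac{\sigma_{n+1}}{\sigma_{n-1}}\Big)D(x_n,\sigma_n).\tag{7}
$$

This is the classical leapfrog scheme applied to (1), and it has order two on smooth grids. It is a BELM, it is one-to-one on every schedule, and it equals O-BELM on geometric schedules.

### 4.2 The Optimal Expansive Sampler

Two solutions of (1) never approach each other. In the variable $u$, the true inversion map is therefore 1-Lipschitz. Call a sampler **expansive** if it shares this property: $|F_\mu(z)-F_\mu(z')|\ge|z-z'|$ for all $\mu,z,z'$.

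**Theorem 3 (Second-order barrier).** A reduced sampler is expansive if and only if $b_j:=w_{Nj}>0$ for all $j$ and there are unit vectors $e_j$ with

$$
w_{nj}=b_j\big(1-\langle e_n,e_j\rangle\big),\qquad j<n<N.\tag{8}
$$

Let $T=t_N-t_0$. On the test equation $du/dt=(t_N-t)^2$, every consistent expansive sampler with $N$ calls has error at least

$$
T^3/(6N^2).
$$

The constant is sharp. Run (7) on a grid $t_0<\dots<t_{N-1}=t_N$, and output $z+\sum_jb_jf_\mu(u_j,t_j)$ with the trapezoidal weights $b_j$. This is leapfrog with Gragg's smoothing [13]. It satisfies (8) with $e_j=(-1)^j$, so it is expansive on every grid. On a uniform grid its test error is $T^3/(6(N-1)^2)$.

The optimality proved in [1] concerns the local error of two-step formulas. Theorem 3 concerns the global error, and allows arbitrary memory, stages and grids.

### 4.3 One-to-One Samplers of Every Order

The barrier disappears if the Lipschitz constant is relaxed very slightly.

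**Theorem 4.** Fix an integer $r\ge2$ and levels $0<t_0<t_*$. There are $C,\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and $N\ge C/\kappa$, some consistent $N$-call sampler with target $t_*$ has the following properties.

1. Its queries obey an $(r+2)$-step BELM recursion. It runs on $r+2$ stored vectors, one of which is the output, and has exact inversion for every network.
2. For every $\mu$, $F_\mu$ is a diffeomorphism and $|F_\mu(z)-F_\mu(z')|\ge e^{-C\kappa^3N}|z-z'|$.
3. If $u$ solves (1) with $u(t_0)=z$, then $|F_\mu(z)-u(t_*)|\le C_{\mu,z}(\kappa N)^{-r}$, with $C_{\mu,z}$ independent of $\kappa$ and $N$.

A fixed $\kappa$ gives a one-to-one BELM of order $r$. For $0<\epsilon<1$, the choice $\kappa=N^{-1+\epsilon/3}$ gives an inverse Lipschitz constant $1+O(N^{-2+\epsilon})$ and order $r\epsilon/3$. This order is arbitrarily large for large $r$.

The construction adds $r$ small exponential moving averages to a slightly damped leapfrog scheme (Appendix A.2).

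## 5 Examples

### 5.1 A Collision with Three Data Points

Let $\mu$ give masses $0.45,\,0.1,\,0.45$ to $-8,\,0,\,8$, and take $\sigma=(3,2,1)$. O-BELM computes

$$
x_1=\tfrac13\big(2x_0+D(x_0,3)\big),\qquad x_2=x_0-x_1+D(x_1,2).
$$

Here $\partial_xD(0,\sigma)=(64/\sigma^2)\cdot 9e^{-32/\sigma^2}/(1+9e^{-32/\sigma^2})$. This exceeds $1.45$ at $\sigma=3$ and is below $0.05$ at $\sigma=2$. Hence $dx_2/dx_0<1-0.95\cdot1.15<0$ at the origin. The map is odd and $x_2-x_0/3$ is bounded, so at least three noises produce the image $0$.

### 5.2 Runge–Kutta Samplers

One step of classical RK4 for (1) has $(w_{10},w_{20},w_{30},w_{40})=(h/2,0,0,h/6)$. A splitting into blocks at an index $0<a<4$ would require $w_{a0}=w_{40}$, so there is none. Then (6) forces $p_0=p_2=p_3$, which contradicts $w_{32}=h$. By Corollary 1, RK4 is not one-to-one for any number of steps.

### 5.3 DPM-Solver++

On a geometric schedule $\sigma_n/\sigma_{n+1}=\rho>1$, DPM-Solver++(2M) takes one DDIM step and then sets $u_{n+1}=u_n+\tfrac12\Delta_n(3f_n-f_{n-1})$, where $f_n=f_\mu(u_n,t_n)$.

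**Proposition 1.** If $\rho\le3/2$, this sampler is one-to-one for every $N$. If $\rho>3/2$, it fails to be one-to-one for all sufficiently large $N$.

## 6 Conclusions

Exact inversion of a recursion does not by itself give an image a unique noise. Uniqueness for all data is equivalent to a Euclidean distance structure on the weights. For O-BELM this is a condition on the schedule alone, and the variant (7) needs no condition. Uniqueness is compatible with every order of accuracy, whereas matching the Lipschitz constant of the true inverse limits the order to two.

# Appendix

## A Formulations

### A.1 Two-step BELM in Data-Prediction Form

A two-step BELM is $x_{n+1}=a_2x_{n-1}+a_1x_n+c\,\varepsilon(x_n,\sigma_n)$. Substituting $\varepsilon=u-tf$ gives

$$
u_{n+1}=A_nu_{n-1}+B_nu_n+C_nf_n,\qquad A_n=a_2\,\sigma_{n-1}/\sigma_{n+1}.
$$

Exactness for point masses forces $B_n=1-A_n$ and $C_n=\Delta_n+A_n\Delta_{n-1}$.

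By [1], $a_2=(\sigma_n-\sigma_{n+1})^2/(\sigma_{n-1}-\sigma_n)^2$ for O-BELM, and $a_2=\gamma\alpha_{n-1}/\alpha_{n+1}$ for BDIA. Formula (4) follows from $(\sigma_n-\sigma_{n+1})^2=4\sigma_n\sigma_{n+1}\sinh^2(\ell_n/2)$.

### A.2 Formulation of the High-Order Sampler

For $q\in[e^{-\kappa/2},1]$ put

$$
\omega_n=1-(-q)^n+\sum_{l=1}^r\eta_le^{-l\kappa n},\qquad \Omega(x)=\sum_{n\ge0}\omega_ne^{-nx}\quad(\operatorname{Re}x>0).
$$

**Lemma 1.** For small $\kappa$ there are real $\eta_l$ with $\sum_l\eta_l=0$ and $|\eta_l|\le C\kappa^2$ such that

$$
|\Omega(x)-1/x|\le C\kappa\,(|x|/\kappa)^{r-1}\qquad\text{for }|x|\le\kappa/2.
$$

The constants depend only on $r$, and in particular not on $q$.

*Proof.* Let $\psi(x)=1/(1-e^{-x})$ and $E(x)=1/x-\psi(x)+1/(1+qe^{-x})$. Then

$$
\Omega(x)-1/x=\sum_l\eta_l\psi(x+l\kappa)-E(x).
$$

The function $E$ is analytic and uniformly bounded on $|x|\le1$, and $E(0)=1/(1+q)-1/2=O(\kappa)$. Impose the $r$ linear conditions

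$$
\sum_l\eta_l=0,\qquad\sum_l\eta_l\,\kappa\psi\big(\kappa(y+l)\big)=\kappa E(\kappa y)+O(y^{r-1})\quad(y\to0).
$$

As $\kappa\to0$, $\kappa\psi(\kappa(y+l))\to1/(y+l)$ uniformly for complex $|y|\le1/2$. Up to the signs of its rows, the matrix of the system therefore tends to the invertible Vandermonde matrix $(l^{-m})_{0\le m<r,\,1\le l\le r}$. The right-hand sides are $O(\kappa^2)$, so $\eta_l=O(\kappa^2)$.

Now $\Omega-1/x$ extends analytically to $|x|\le\kappa/2$, is $O(\kappa)$ there, and vanishes to order at least $r-1$ at $0$. The Schwarz lemma gives the bound. ∎

Fix a smooth $\chi$ on $\mathbb R$ that is positive on $(0,1)$, zero elsewhere, and has integral $T=t_*-t_0$. Define

$$
b_j=\frac{T\chi(j/N)}{\sum_{i<N}\chi(i/N)},\qquad w_{nj}=\omega_{n-j}b_j\ \ (j<n<N),\qquad w_{Nj}=b_j,\tag{9}
$$

and set $t_n=t_0+\sum_jw_{nj}$. The sampler is consistent by construction. In B.5 we fix $q$ and check that the levels are positive.

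## B Proofs

### B.1 Realizing Arbitrary Jacobians by One Data Distribution

For PSD $m\times m$ matrices $S=(S_0,\dots,S_{N-1})$, define

$$
J_n(S)=I+\sum_{j<n}w_{nj}S_jJ_j(S).
$$

The posterior covariances met along one run all come from the same distribution. The next lemma shows that they can nevertheless be prescribed independently.

**Lemma 2.** For a reduced sampler and any such $S$, there are finitely supported $\mu_R$ on $\mathbb R^{m+1}$ and points $z_R$ such that $DF_{\mu_R}(z_R)\to\operatorname{diag}(J_N(S),1)$ as $R\to\infty$.

*Proof.* The extra coordinate will steer each call to its own cluster of data.

*Step 1: steering.* We find reals $M,c_j,\beta_j$ such that, with $a_n=\sum_{j<n}w_{nj}c_j$, the function

$$
L_n(j)=\beta_j+t_n(M+a_n)c_j-t_n^2c_j^2/2
$$

has its unique maximum at $j=n$, for every $n<N$.

Let $\delta>0$ be less than half of every gap between distinct levels. Choose $c_j\in(t_j-\delta,t_j+\delta)$ so that

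$$
(a_i-a_j)(c_i-c_j)>0\quad\text{whenever }i\ne j\text{ and }t_i=t_j.
$$

This is possible by induction. The conditions on $c_0,\dots,c_{n-1}$ are open. For $i<n$ with $t_i=t_n$, reducedness makes $a_n-a_i$ a nonzero linear form in these variables. A small perturbation makes all these differences nonzero, and $c_n$ can then be inserted at the required position.

At each level $t$, the slopes $tc_j$ are ordered like the points $a_j$. Choose intercepts $\beta_j^0$ so that consecutive lines $a\mapsto\beta^0_j+tc_ja$ cross strictly between the corresponding points $a_j$. Among the lines of that level, line $n$ is then strictly highest at $a_n$.

Put $\beta_j=\beta_j^0+t_j^2c_j^2/2+M(t_j^2/2-t_jc_j)$. Then

$$
L_n(j)=\beta_j^0+t_na_nc_j+\tfrac12(t_j^2-t_n^2)c_j^2+M\Big[\tfrac12t_n^2-\tfrac12(t_n-t_j)^2+(t_n-t_j)(c_j-t_j)\Big].
$$

The bracket equals $t_n^2/2$ when $t_j=t_n$, and is strictly smaller otherwise. Any large enough $M$ completes the step.

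*Step 2: clusters.* Let $\pi_j$ be a finitely supported distribution on $\mathbb R^m$ with mean $0$ and covariance $S_j/t_j$. Let $d\nu_j\propto e^{t_j^2|X|^2/2}d\pi_j$. By (1), $f_{\nu_j}(0,t_j)=0$ and $\partial_uf_{\nu_j}(0,t_j)=S_j$. Define

$$
\mu_R\propto\sum_je^{R^2\beta_j}\,\nu_j\otimes\delta_{Rc_j},\qquad z_R=(0,RM).
$$

Consider the point $(v,R(M+a_n)+s)$ at level $t_n$, with $(v,s)$ in a bounded set. Component $j$ has unnormalized posterior mass $\exp(R^2L_n(j)+O(R))$. The components $j\ne n$ thus have total posterior probability $O(e^{-cR^2})$ for some $c>0$, while the support has radius $O(R)$.

Comparing posterior means and covariances at this point gives, uniformly in $(v,s)$,

$$
f_{\mu_R}=\big(f_{\nu_n}(v,t_n),\,Rc_n\big)+o(1),\qquad\partial_uf_{\mu_R}=\operatorname{diag}\big(\partial_uf_{\nu_n}(v,t_n),\,0\big)+o(1).
$$

By induction, the run from $z_R$ has $u_n=(0,R(M+a_n))+o(1)$. Its $n$-th Jacobian therefore tends to $\operatorname{diag}(S_n,0)$. Differentiating (2) proves the lemma. ∎

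### B.2 Proof of Theorem 1 and Corollary 1

**(c) ⇒ (d).** Consider one Euclidean block, translated so that $p_N=0$. If $y_N=0$, then $y_n=\sum_j(w_{nj}-w_{Nj})k_j$. Since $|p_n-p_j|^2-|p_n|^2-|p_j|^2=-2\langle p_n,p_j\rangle$,

$$
\sum_{n<N}\lambda_n\langle k_n,y_n\rangle=-\Big|\sum_{j<N}\lambda_j\,p_j\otimes k_j\Big|^2\le0 .
$$

Admissibility forces all $k_n=0$, so $\xi=0$. For a composition, apply this to the blocks from last to first.

**(d) ⇒ (a).** By (5), $F_\mu$ is injective and its Jacobian is invertible. Its image is therefore open. Since $F_\mu-\mathrm{id}$ is bounded, $F_\mu$ is proper and its image is also closed. Hence it is a diffeomorphism of $\mathbb R^d$.

**(a) ⇒ (b)** is immediate.

**(b) ⇒ (c).** Since $F_\mu-\mathrm{id}$ is bounded, $F_\mu$ has Brouwer degree one. A point with negative Jacobian determinant cannot then be the only preimage of its image. So (b) and Lemma 2 give, with $m=N$,

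$$
\det J_N(S)\ge0\quad\text{for all PSD }m\times m\text{ matrices }S_j.\tag{10}
$$

Keep $m$ fixed. We show by induction on $N\le m$ that (10), together with the absence of zero columns, implies (c).

*Step 1: the determinant is positive when all $S_j$ are positive definite.* Replacing one $S_j$ by $S_j+\tau vv^\top$ changes $J_N$ by $\tau$ times a matrix of rank at most one. The determinant is therefore affine in $\tau$.

Suppose it vanishes at a positive definite tuple. By (10), it then vanishes on each such line through that tuple. These directions span the space of symmetric tuples, so successive small moves along a basis show that it vanishes on a neighbourhood. Being a polynomial, it vanishes identically. This contradicts $J_N(0)=I$.

*Step 2: separation.* Let $B_{nj}=w_{Nj}-w_{nj}$ for $0\le n,j<N$. Suppose a PSD matrix $G$ has $(BG)_{nn}<0$ for all $n$. Write $G$ as the Gram matrix of $k_0,\dots,k_{N-1}\in\mathbb R^m$, put $\xi=-\sum_jw_{Nj}k_j$, and define $y_n$ by (5).

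Then $y_N=0$ and $\langle k_n,y_n\rangle=-(BG)_{nn}>0$. In particular $\xi=y_0\ne0$. Positive definite matrices with $S_ny_n=k_n$ now give $J_N(S)\xi=0$, contrary to Step 1.

The convex cone $\{\operatorname{diag}(BG):G\succeq0\}$ thus misses the open negative orthant. A separating hyperplane gives a nonzero $\Lambda=\operatorname{diag}(\lambda_n)\ge0$ with $\operatorname{tr}(\Lambda BG)\ge0$ for all $G\succeq0$. That is,

$$
H=\tfrac12(\Lambda B+B^\top\Lambda)\succeq0 .
$$

*Step 3: splitting off the last block.* If $\lambda_i=0$, then $H_{ii}=0$, so column $i$ of $H$ vanishes. Hence

$$
w_{ni}=w_{Ni}\quad\text{whenever }\lambda_i=0<\lambda_n.\tag{11}
$$

If some $\lambda_i$ vanishes, take the largest such $i$. By (11), all $w_{ni}$ with $n>i$ equal $w_{Ni}$. This value is nonzero, because the column is nonzero. For $n<i$ we have $w_{ni}=0\neq w_{Ni}$, so (11) forces $\lambda_n=0$.

In all cases, the support of $\lambda$ is $\{a,\dots,N-1\}$ for some $a<N$. By (11), $w_{nj}=w_{aj}$ for $j<a\le n\le N$. The sampler is therefore the composition of its first $a$ calls, with output $u_a$, and a block with input $u_a$.

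The first part has no zero column. It satisfies (10), as one sees by setting $S_j=0$ for $j\ge a$. If $a>0$, the induction hypothesis applies to it.

*Step 4: the last block is Euclidean.* Choose $p_a,\dots,p_{N-1}$ with $\langle p_n,p_j\rangle=H_{nj}/(\lambda_n\lambda_j)$, and let $p_N=0$. The diagonal of $H$ gives $w_{Nj}=\lambda_j|p_j|^2$. For $a\le j<n<N$, the identity

$$
2H_{nj}=\lambda_n(w_{Nj}-w_{nj})+\lambda_jw_{Nn}
$$

then rearranges to $w_{nj}=\lambda_j|p_n-p_j|^2$. ∎

**Proof of Corollary 1.** A composition of Euclidean samplers has nonnegative weights, and stopping it at $u_n$ gives another such composition. This proves the first statement.

Suppose a sampler, taken to be reduced, is not one-to-one. Then (10) fails. By Lemma 2, $\det DF_\mu<0$ on a nonempty open set for some finitely supported $\mu$. Every point of that set shares its image with another point. Let $\pi>0$ be its Gaussian measure. For the product distribution $\mu^{\otimes K}$ the sampler acts on each factor separately, so the probability in question is at least $1-(1-\pi)^K$. ∎

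### B.3 Proof of Theorem 2

Let $C_0=\Delta_0$ and $C_n=\Delta_n+A_n\Delta_{n-1}$. The levels are distinct and $w_{n+1,n}=C_n>0$, so the sampler is reduced. Since $w_{n+1,n-1}=(1-A_n)C_{n-1}$, Corollary 1 shows that $A_n\le1$ is necessary.

Conversely, assume $0<A_n\le1$. Let $J_n=\partial u_n/\partial z$ and $S_n=\partial_uf_\mu(u_n,t_n)$. The matrices $R_n=J_{n+1}J_n^{-1}$ satisfy

$$
R_0=I+C_0S_0,\qquad R_n=(1-A_n)I+C_nS_n+A_nR_{n-1}^{-1}.
$$

By induction they exist and are symmetric positive definite. Each $z\mapsto u_n$ is then a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism by Hadamard's theorem.

The map $u_n\mapsto u_{n+1}$ has Jacobian $R_n$, so it is the gradient of a strictly convex function. The two special cases follow from (4). ∎

### B.4 Proof of Theorem 3

**Characterization.** Put $H_{nj}=b_nb_j-b_nw_{nj}-b_jw_{jn}$ for $n,j<N$. Expanding (5) gives

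$$
|y_N|^2-|\xi|^2=2\sum_nb_n\langle k_n,y_n\rangle+\sum_{n,j}H_{nj}\langle k_n,k_j\rangle.\tag{12}
$$

Under (8), $H$ is the Gram matrix of the vectors $b_ne_n$. Both sums are then nonnegative, so the sampler is expansive.

Conversely, expansiveness and Lemma 2 give $|y_N|\ge|\xi|$ for every solution of (5). Work in $\mathbb C=\mathbb R^2$, with $\xi=1$ and $k_j=\zeta_jy_j$. These pairs are admissible when $\operatorname{Re}\zeta_j>0$, and the inequality extends by continuity to $\operatorname{Re}\zeta_j\ge0$.

Taking one $\zeta_j$ small and positive, and the others zero, gives $b_j\ge0$. Taking $\zeta_j=i\tau v_j$ with $v$ real turns (12) into $\tau^2v^\top Hv+O(\tau^3)\ge0$. Hence $H\succeq0$.

Suppose some $b_j=0$, and take the largest such $j$. Then $H_{jj}=0$, so $b_nw_{nj}=-H_{nj}=0$ for $j<n<N$. Column $j$ would vanish, which is excluded. Thus all $b_j>0$, and $H_{nj}/(b_nb_j)$ is the Gram matrix of unit vectors. This is (8).

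**Error bound.** Reduction only lowers $N$, so we may assume (8). Define

$$
V_n=\sum_{j<n}b_je_j,\qquad Q_n=\tfrac12(V_n+V_{n+1}),\qquad d_n=\langle e_n,Q_n\rangle,\qquad\tau_n=\tfrac12b_n+\sum_{j>n}b_j .
$$

Consistency gives $\sum_nb_n=T$ and $t_N-t_n=\tau_n+d_n$. The error formula of the midpoint rule gives

$$
\sum_nb_n\tau_n^2=\frac{T^3}3-\frac1{12}\sum_nb_n^3 .
$$

Since $2b_nd_n=|V_{n+1}|^2-|V_n|^2$, summation by parts gives

$$
2\sum_nb_n\tau_nd_n=\sum_nb_n\frac{|V_n|^2+|V_{n+1}|^2}2=\sum_nb_n|Q_n|^2+\frac14\sum_nb_n^3 .
$$

The error on the test equation is therefore

$$
\sum_nb_n(t_N-t_n)^2-\frac{T^3}3=\frac16\sum_nb_n^3+\sum_nb_n\big(|Q_n|^2+d_n^2\big)\ge\frac{T^3}{6N^2},
$$

where the last step is Jensen's inequality. ∎

### B.5 Proof of Theorem 4

We use the sampler (9).

**Part 1: exact inversion.** Write $\omega_n=\sum_\zeta c_\zeta\zeta^n$, where $\zeta$ runs over the $r+2$ nonzero numbers $1,-q,e^{-\kappa},\dots,e^{-r\kappa}$. The coefficients $1,-1,\eta_1,\dots,\eta_r$ sum to zero. Store the vectors

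$$
m^\zeta_{n+1}=\zeta m_n^\zeta+b_nf_n,
$$

starting from $m_0^1=z$ and $m_0^\zeta=0$ for $\zeta\ne1$. The output is $m^1_N$, and for $n<N$,

$$
u_n=\sum_\zeta c_\zeta\,\zeta\, m_n^\zeta=\sum_\zeta c_\zeta\, m^\zeta_{n+1}.\tag{13}
$$

Each step can thus be undone with one call.

The polynomial $\mathcal A(s)=\prod_\zeta(1-\zeta s)$ has degree $r+2$ and vanishes at $1$. The product $\mathcal B(s)=\mathcal A(s)\sum_n\omega_ns^n$ is a polynomial of degree at most $r+1$, with $\mathcal B(0)=0$. Hence, for $r+2\le n<N$,

$$
\sum_{j=0}^{r+2}\mathcal A_ju_{n-j}=\sum_{j=1}^{r+1}\mathcal B_jb_{n-j}f_{n-j}.
$$

Neither endpoint is a network argument, so this is a BELM recursion.

**Part 2: the inverse Lipschitz bound.** Take a solution of (5) and put $g_n=b_nk_n$, so that $\langle g_n,y_n\rangle\ge0$. Let $V^\zeta_{n+1}=\zeta V_n^\zeta+g_n$, with $V^1_0=\xi$ and the other initial values zero. Write $Y=V^1$, so that $Y_N=y_N$. As in (13), $y_n=\sum_\zeta c_\zeta(\zeta V_n^\zeta+g_n/2)$ for $n<N$. Therefore

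$$
0\le2\langle g_n,y_n\rangle=\sum_\zeta c_\zeta\big(|V_{n+1}^\zeta|^2-\zeta^2|V_n^\zeta|^2\big).
$$

Multiply by $q^{2(N-1-n)}$ and sum over $n<N$. Write $\|V\|^2=\sum_{n<N}q^{2(N-1-n)}|V_n|^2$ and $\zeta_l=e^{-l\kappa}$. We obtain

$$
\begin{aligned}
0\le{}&|Y_N|^2-q^{2N}|\xi|^2-(1-q^2)\|Y\|^2-|V^{-q}_N|^2\\
&+\sum_l\eta_l\Big(|V_N^{\zeta_l}|^2+(q^2-\zeta_l^2)\|V^{\zeta_l}\|^2\Big).
\end{aligned}\tag{14}
$$

For $\zeta=\zeta_l$, summation by parts with $g_j=Y_{j+1}-Y_j$ gives

$$
V_n^\zeta=Y_n-\zeta^n\xi-Z_n,\qquad Z_n=(1-\zeta)\sum_{j<n}\zeta^{n-1-j}Y_j .
$$

We have $\zeta/q\le e^{-\kappa/2}$ and $1-\zeta\le r\kappa$. Young's convolution inequality gives $\|Z\|\le C\|Y\|$. Cauchy–Schwarz gives $|Z_N|^2\le C\kappa\|Y\|^2$. Summing a geometric series gives $\|(\zeta^n\xi)_n\|^2\le Cq^{2N}|\xi|^2/\kappa$. Together,

$$
|V_N^\zeta|^2+\kappa\|V^\zeta\|^2\le C\big(|Y_N|^2+q^{2N}|\xi|^2+\kappa\|Y\|^2\big).
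$$

Insert this into (14), using $|\eta_l|\le C\kappa^2$ and $|q^2-\zeta_l^2|\le2r\kappa$. For a constant $C_1$ depending only on $r$,

$$
0\le(1+C_1\kappa^2)|Y_N|^2-(1-C_1\kappa^2)q^{2N}|\xi|^2-(1-q^2-C_1\kappa^3)\|Y\|^2 .
$$

Now fix $q=(1-C_1\kappa^3)^{1/2}$, which lies in $[e^{-\kappa/2},1]$ for small $\kappa$. The last term vanishes. Since $\kappa^2\le\kappa^3N$, we get $|y_N|\ge e^{-C\kappa^3N}|\xi|$. This is the stated inequality. It also excludes collisions, so $F_\mu$ is a diffeomorphism.

**Part 3: accuracy.** Let $h=1/N$ and $\mathcal E=(\kappa N)^{-r}$. Let $g$ be smooth on $\mathbb R$ and supported in $[0,1]$, with Laplace transform $\hat g$. Laplace inversion gives

$$
h\sum_{n\ge0}\omega_ng(s-nh)-\int_0^sg=\frac1{2\pi i}\int_{\operatorname{Re}v=1}\Big[h\Omega(hv)-\frac1v\Big]\hat g(v)e^{vs}\,dv .
$$

The bracket has modulus at most $C(h|v|/\kappa)^r$. For $h|v|\le\kappa/2$, this follows from Lemma 1 and $h\kappa\le h|v|/\kappa$. For larger $|v|$ it holds because the $\omega_n$ are uniformly bounded, which makes the bracket $O(1)$.

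As $\hat g$ decays faster than any power on this line, the quadrature error is $O(\mathcal E)$ uniformly for $s\in[0,1]$. The Euler–Maclaurin formula also gives $h\sum_jg(jh)=\int g+O(h^r)$.

Let $\varphi(s)=t_0+\int_0^s\chi$. Taking $g=\chi$ shows that

$$
b_j=h\chi(jh)\,(1+O(\mathcal E)),\qquad t_n=\varphi(nh)+O(\mathcal E).
$$

In particular $t_n\in[t_0/2,2t_*]$ once $\kappa N$ is large enough.

Next take $g(s)=\chi(s)f_\mu(u(\varphi(s)),\varphi(s))$. The same estimates show that the exact values $u(\varphi(nh))$, $0\le n\le N$, satisfy (2) with residual $O(\mathcal E)$. The weights are $O(h)$, and $f_\mu$ is globally Lipschitz in $u$ on this range of levels. The discrete Gronwall inequality bounds the error by $C_{\mu,z}\mathcal E$. ∎

### B.6 Proof of Proposition 1

The sampler is reduced. If $\rho>2$, then $w_{20}=(1-\rho/2)\Delta_0<0$ and Corollary 1 applies.

For $\rho\le2$, take a solution of (5). Put $g_0=(1-\rho/2)\Delta_0k_0$ and $g_n=\frac12(3-\rho)\Delta_nk_n$ for $n\ge1$. With $Y_0=y_0=\xi$,

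$$
Y_{n+1}=Y_n+g_n,\qquad y_{n+1}=Y_n+\theta_ng_n,
$$

where $\theta_0=2/(2-\rho)$ and $\theta_n=3/(3-\rho)$ for $n\ge1$. When $\rho=2$ we only use $k_0=0$, so that $y_1=Y_1=\xi$.

Suppose $|Y|=1$ and $|g|=s$, and let $\beta$ be the angle between them. For $\theta\ge1$, the vectors $Y+g$ and $Y+\theta g$ have inner product and parallelogram area

$$
I=1+(1+\theta)s\cos\beta+\theta s^2,\qquad W=(\theta-1)s\sin\beta .
$$

**The case $\rho\le3/2$.** Here $\theta_0\le4$, and $\theta_n\le2$ for $n\ge1$. We show by induction that $Y_n$ and $y_n$ are nonzero and make an angle of at most $\pi/4$. This excludes collisions.

The step is trivial if $g_n=0$. Otherwise admissibility gives $\beta<\pi/2$ for $n=0$ and $\beta<3\pi/4$ for $n\ge1$.

- For $n=0$ and $\theta=4$, we have $I-W\ge1-3s+4s^2>0$.
- For $n\ge1$ and $\theta=2$, we have $I-W=1+s(3\cos\beta-\sin\beta)+2s^2>(1-\sqrt2s)^2\ge0$.

In both cases the two vectors are nonzero and their angle is below $\pi/4$. Decreasing $\theta$ moves the second vector along the segment towards the first, which preserves this conclusion.

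**The case $3/2<\rho\le2$.** Set $k_0=0$, work in the plane, and let $\theta=3/(3-\rho)>2$. Suppose there is no collision for any $N$.

Let $\alpha$ be the supremum of the angles between reachable nonzero vectors $Y_n,y_n$ with $n\ge1$. Then $\alpha\le\pi/2$, since an obtuse angle makes $g_n=-Y_n/\theta$ admissible and gives $y_{n+1}=0$. Every reachable pair therefore satisfies $I\sin\alpha\ge W\cos\alpha$.

From pairs whose angle tends to $\alpha$, there are admissible steps with $s=\theta^{-1/2}$ and $\beta\to\pi/2+\alpha$. In the limit, the inequality becomes

$$
2\sqrt\theta\,\sin\alpha-2\sin^2\alpha\ge\theta-1 .
$$

The left side is at most $\theta/2<\theta-1$, a contradiction. So a collision exists for some $N$. Inserting initial steps with $k_j=0$ gives one for every larger $N$, and Theorem 1 applies. ∎

## C Discussions

### C.1 Relation to Earlier Techniques

Inverting (2) amounts to solving the stage equations of an implicit Runge–Kutta method. Diagonal Lyapunov inequalities are known sufficient conditions for the solvability of such equations [14]. The separation step in B.2 follows the duality argument of [15]. The additions here are the distance form (6), the block decomposition, and necessity for the exact denoiser of a single distribution.

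Identity (12) and the test with imaginary multipliers come from the theory of algebraic stability [16, 17], with the sign reversed. Theorem 3 is analogous to Dahlquist's second barrier [18], but is a finite-$N$ bound with no assumption of constant coefficients. The Laplace-transform estimate in B.5 is the method of convolution quadrature [19].

### C.2 Other Inversion Techniques

The reversible solvers of [5, 6] attain arbitrary order, and their invertibility concerns an enlarged state. Theorem 4 gives, in addition, injectivity of the noise-to-image map itself. Implicit inversion methods such as [20] search numerically for a preimage of an image. Theorem 1 and Proposition 1 say when that preimage is guaranteed to be unique.

### C.3 Limitations

The results concern exact denoisers. The injectivity conclusions also hold for any network whose increments are admissible, but trained or guided networks need not have this property.

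The negative results are worst-case over data distributions and dimensions. We have not measured how often collisions occur in pretrained models. The constants in Theorem 4 are not optimized, and we make no claim about its sample quality at small $N$ or its sensitivity to rounding when run backwards.
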